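# Fault-Tolerant Multi-Agent Optimization with Vector Arguments: An Exponential Lower Bound for Deterministic Asynchronous Algorithms with Two or More Faults

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies Byzantine multi-agent optimization as formulated by Su and Vaidya. Each of $n$ agents holds a convex cost function on $\mathbb R^d$, and up to $f$ agents are faulty. The non-faulty agents must approximately agree on a point near an optimum of some convex combination of their own costs. For scalar arguments, the techniques of approximate agreement solve this problem. We show that for vector arguments it is much harder than approximate agreement.

All our theorems concern deterministic algorithms that terminate. The lower bounds apply when the permitted error is at most $2^{-7d}$ times a known bound on the norm of the optima. In an asynchronous system with $f\ge2$ and $d\ge3$, we prove that $n>2^{d-2}f$ agents are necessary, although $(d+2)f+1$ agents suffice for approximate vector consensus. A single fault can be tolerated by $d^2+d+2$ agents. Thus, for $d^2+d+2\le n\le2^{d-1}$, the optimal number of tolerable faults is exactly one.

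In a synchronous system, we prove that more than $(f-\lceil n/2^{d-2}\rceil)/2$ rounds are necessary. When $n>d(d+1)f$, we show that $f/2$ rounds suffice, up to an additive term independent of $n$ and $f$. Our algorithms exchange entire cost functions, and we do not bound their local computation.

**Keywords:** Distributed optimization; Byzantine faults; asynchronous systems; round complexity; topological methods

## 1. INTRODUCTION

In multi-agent optimization, each agent $i$ holds a convex cost function $h_i$, and the agents seek a minimizer of the average cost. Byzantine faults make this goal unattainable, even if the average is restricted to the set $\mathcal N$ of non-faulty agents. Su and Vaidya [20] therefore allowed the non-faulty costs to be reweighted. For a set $S$ of agents, define

$$Y(S)\triangleq\bigcup_{\boldsymbol\alpha}\ \operatorname*{argmin}_{x\in\mathbb R^d}\ \sum_{i\in S}\alpha_ih_i(x),\tag{1}$$

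where $\boldsymbol\alpha$ ranges over the probability vectors on $S$. The relaxed goal is to agree, approximately, on a point of $Y(\mathcal N)$.

For $d=1$, Su and Vaidya reach this goal by adding a trimmed gradient step to an approximate agreement algorithm. They emphasize that their method needs no Byzantine broadcast, and they note that it adapts to asynchronous systems. They leave vector arguments open, and they name the non-convexity of the set of optima as the reason why vector consensus does not settle that case.

Is this non-convexity an obstacle to the proof, or to the algorithm? If *exact* agreement is available, it does no harm. The agents can agree on a list of reported functions, and a theorem of Greenberg [9] then supplies a valid output (see Section 7). But exact agreement is impossible for deterministic asynchronous algorithms, and it takes $f+1$ synchronous rounds. Approximate vector consensus has neither drawback. It is solvable asynchronously whenever $n>(d+2)f$ [16], in a number of rounds independent of $n$ and $f$ [7].

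We show that optimization with vector arguments does not share these advantages. The following contributions concern deterministic, terminating algorithms. The lower bounds assume $d\ge3$ and a small enough error, as specified in Theorem 1.

- **Two asynchronous faults require exponentially many agents.** If $f\ge2$, then $n>2^{d-2}f$ is necessary. This holds even if each agent has only four possible cost functions, all of them smooth.
- **One asynchronous fault does not.** If $f=1$, then $n\ge d^2+d+2$ is sufficient. In dimension $40$, for example, $1642$ agents can tolerate one fault, while $2^{39}$ agents cannot tolerate two. Vector consensus tolerates two faults there with $85$ agents.
- **The synchronous round complexity is about $f/2$** when $n/f$ exceeds $d(d+1)$ and is small compared with $2^d$, and $f$ is large for the given dimension and accuracy.

The results have a common explanation. Call a point *safe* if it is a valid output whichever agents are faulty. Quadratically many agents guarantee that suitable safe points can be joined through safe points. But a loop of safe points may fail to bound a disc of safe points, even with exponentially many agents. We construct such a loop by repeating a step that uses one new coordinate and halves the number of agents that the adversary must corrupt.

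**Organization.** Section 2 gives the model, and Section 3 reviews related work. Section 4 constructs the hard cost functions and states the lower bounds, which Section 5 proves. Section 6 presents the algorithms. Section 7 discusses the scope of the results and lists open problems.

## 2. SYSTEM MODEL, ASSUMPTIONS AND NOTATIONS

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a complete network of reliable channels. An unknown set $\mathcal F$ of at most $f$ agents is Byzantine, and $\mathcal N=\mathcal V\setminus\mathcal F$. Throughout, $f\ge1$, $n>3f$ and $d\ge2$.

In a synchronous system, each message arrives in the round in which it is sent. In an asynchronous system, delays are finite but unbounded. Algorithms are deterministic. Message size, memory and local computation are unrestricted, and an agent may keep communicating after it has produced its output.

As in [20], each cost function is *admissible*. This means that it is convex and continuously differentiable, its set of minimizers is non-empty and compact, and its gradient is bounded by $L$ and $L$-Lipschitz, for a fixed $L>0$. Admissible functions have bounded sublevel sets. Norms and distances are Euclidean.

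The agents know an error bound $\epsilon>0$. They also know a radius $D>0$ such that $\|x\|\le D$ for all $x\in Y(\mathcal N)$.

**Definition 1.** *An algorithm solves* $\epsilon$-optimization *if every execution satisfies the following conditions.*

- *Termination: each $i\in\mathcal N$ eventually outputs a point $o_i\in\mathbb R^d$.*
- *Consensus: $\|o_i-o_j\|\le\epsilon$ for all $i,j\in\mathcal N$.*
- *Optimality: $Dist(o_i,Y(\mathcal N))\le\epsilon$ for all $i\in\mathcal N$.*

This is the finite-time guarantee discussed in [20], without the further demand that many weights be bounded away from zero. Our lower bounds therefore also apply to every version that makes this demand. Approximate vector consensus corresponds to the costs $h_i(x)=L\sqrt{1+\|x-v_i\|^2}$, for which $Y(\mathcal N)$ is the convex hull of the points $v_i$, $i\in\mathcal N$.

## 3. RELATED WORK

Su and Vaidya [20, 21] treat scalar arguments. Later work on vector arguments assumes exact or approximate redundancy among the costs [10, 14], or guarantees convergence to a bounded region around the true minimizer [13]. These guarantees differ from Definition 1. Tseng and Vaidya [22] prove an asynchronous impossibility result for a different problem, in which one common function is minimized over the convex hull of the inputs. For Definition 1, the best earlier asynchronous lower bound that we know is $n>(d+2)f$, which comes from vector consensus [16].

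It is well known that a non-contractible loop of outputs obstructs computation with two faults [8, 12]. Mendes, Tasson and Herlihy [17] extend the topological approach to Byzantine systems, and Rybicki and Verbitsky [19] characterize approximate agreement on simplicial complexes by connectivity. Our Lemma 4 is a self-contained version of the connectivity arguments behind such results and behind the synchronous bound of Chaudhuri, Herlihy, Lynch and Tuttle [6].

The basic step of our construction is the clasp from Alexander's horned sphere [11, Example 2B.2]. What is new is that iterated clasps can be realized by *convex* costs, with each clasp halving the number of faults needed.

Our algorithms first reduce to two candidates and then agree approximately along a path. Alistarh, Ellen and Rybicki [2] use this pattern for approximate agreement on graphs under crash faults, where round bounds near $f/2$ also arise. Mendes and Herlihy [15] solve Byzantine $2$-set agreement in $\lceil f/2\rceil+1$ rounds when $n/f$ is large enough. We need a variant for lists of inputs, and prove it by fault masking [3]. Lemma 5(b) is Greenberg's theorem [9] in our notation.

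## 4. A HARD FAMILY OF COST FUNCTIONS

Fix an integer $k$ with $1\le k\le d-2$. We construct $2^k$ regions of $\mathbb R^d$ and divide the agents into $2^k$ groups. A point in a region will be an optimum only if the corresponding group receives positive weight.

**The regions.** Let $\mathbf i$ denote the imaginary unit. Fix a smooth odd function $\sigma:\mathbb R\to[-1,1]$ with $0\le\sigma'\le2$ and $\sigma(t)=1$ for $t\ge1$. Define

$$c(\xi)\triangleq\mathbf i\left(1-2e^{\mathbf i\pi\sigma(2\xi)}\right).$$

We have $c(\xi)=3\mathbf i$ for $|\xi|\ge\frac12$. As $\xi$ increases from $-\frac12$ to $\frac12$, the point $c(\xi)$ runs once counterclockwise around the circle with center $\mathbf i$ and radius $2$. In particular, it winds once around $0$, and $1\le|c|\le3$.

For $\zeta=\xi+\mathbf i\eta\in\mathbb C$ and $t\in\mathbb R$, define

$$\psi_\pm(\zeta,t)\triangleq8\eta+2\mathbf i\sigma(t)\mp c(\xi).$$

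For each choice of sign,

$$|\psi_\pm(\zeta,t)|<1\quad\Longrightarrow\quad|\zeta|<\tfrac58,\qquad\pm t>-1,\qquad|\psi_\mp(\zeta,t)|>1.\tag{2}$$

Indeed, imaginary parts give $2\sigma(\pm t)>\operatorname{Im}c(\xi)-1\ge-2$. This forces $\pm t>-1$, and it excludes $c(\xi)=3\mathbf i$, so $|\xi|<\frac12$. Real parts give $|8\eta|<3$, and hence $|\zeta|<\frac58$. Finally, $|\psi_+-\psi_-|=2|c|\ge2$.

For each word $w$ over $\{+,-\}$ of length at most $k$, define $\phi_w:\mathbb R^d\to\mathbb C$ by the recursion

$$\phi_\emptyset(x)\triangleq x_1+\mathbf ix_2,\qquad\phi_{w\pm}(x)\triangleq\psi_\pm\big(\phi_w(x),\,x_{|w|+3}\big).\tag{3}$$

The map $\phi_w$ is smooth and depends only on $x_1,\dots,x_{|w|+2}$. Since $|c'|\le8\pi$, each $\psi_\pm$ is $27$-Lipschitz in $\zeta$ and $4$-Lipschitz in $t$. Thus $\phi_w$ is $32^{|w|}$-Lipschitz.

Let $U_w\triangleq\{x:|\phi_w(x)|<1\}$. By (2), $U_{w+}$ and $U_{w-}$ are disjoint subsets of $U_w$. Hence distinct words of the same length have disjoint regions.

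**The costs.** Give each agent a fixed *label* $\ell\in\{+,-\}^k$, so that the set $\mathcal V_\ell$ of agents with label $\ell$ has size at most $\lceil n/2^k\rceil$. The private input of an agent consists of two bits $b_1,b_2$.

Fix a smooth function $\chi:\mathbb C\to[0,1]$ that equals $1$ for $|\zeta|\le\frac58$ and $0$ for $|\zeta|\ge1$. The label and the bits determine a *target map* $T:\mathbb R^d\to\mathbb R^d$, with coordinates

$$T_1=6b_1-3,\qquad T_2=6b_2-3,\qquad T_{j+2}(x)=\ell_j\,4^j\,\chi\big(\phi_{\ell_1\cdots\ell_{j-1}}(x)\big)\quad(1\le j\le k).\tag{4}$$

Here signs are read as $\pm1$, and any remaining coordinates are $0$.

The $j$-th coordinate of $T$ depends only on $x_1,\dots,x_{j-1}$. We call such a map *triangular*. The next lemma shows that convex functions can imitate arbitrary triangular targets.

**Lemma 1.** *Let $T^1,\dots,T^m:\mathbb R^d\to\mathbb R^d$ be smooth, bounded and triangular. There exist smooth admissible functions $h_1,\dots,h_m$ such that, for every probability vector $\boldsymbol\alpha$, every minimizer $x$ of $\sum_i\alpha_ih_i$ satisfies*

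$$\Big\|x-\sum_i\alpha_iT^i(x)\Big\|\le1.\tag{5}$$

Appendix A contains the proof. Apply the lemma to all $4\cdot2^k$ maps in (4), and give each agent the function that corresponds to its label and bits.

**Lemma 2.** *For any input bits, any non-empty $S\subseteq\mathcal V$ and any $x\in Y(S)$, the following hold.*

*(a) $\|x\|\le4^{k+1}$.*

*(b) Let $a\in\{1,2\}$. If all agents in $S$ have $b_a=0$, then $x_a\le-2$. If all have $b_a=1$, then $x_a\ge2$.*

*(c) If $S\cap\mathcal V_\ell=\emptyset$, then $|\phi_\ell(x)|\ge1$.*

*Proof.* Parts (a) and (b) follow from (4) and (5), since $1+3\sqrt2+\frac434^k\le4^{k+1}$.

For (c), suppose that $x\in U_\ell$. Take weights on $S$ for which $x$ is a minimizer. Let $A_j$ be the total weight of the agents whose labels begin with $\ell_1\cdots\ell_j$, so that $A_0=1$.

Fix $j\ge1$ and put $w=\ell_1\cdots\ell_{j-1}$. Since $x\in U_{w\ell_j}$, property (2) gives $\chi(\phi_w(x))=1$ and $\ell_jx_{j+2}>-1$. For every other word $w'$ of length $j-1$, we have $x\notin U_{w'}$, and so $\chi(\phi_{w'}(x))=0$. Coordinate $j+2$ of (5) therefore yields

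$$4^j\big(A_j-(A_{j-1}-A_j)\big)\ \ge\ \ell_jx_{j+2}-1\ >\ -2.$$

Thus $A_j>A_{j-1}/2-4^{-j}$, and induction gives $A_j\ge4^{-j}$. In particular $A_k>0$, so $S$ meets $\mathcal V_\ell$. □

We can now state the main result.

**Theorem 1.** *Let $1\le k\le d-2$ and $\epsilon\le2^{-7k-4}D$.*

*(i) If $f\ge2$ and $n\le2^kf$, then no deterministic asynchronous algorithm solves $\epsilon$-optimization.*

*(ii) Every deterministic synchronous algorithm for $\epsilon$-optimization needs more than $\frac12\left(f-\lceil n/2^k\rceil\right)$ rounds in the worst case.*

**Interpretation of Theorem 1.**

*Resilience:* The choice $k=d-2$ gives the bounds stated in Section 1, for every $\epsilon\le2^{-7d}D$.

*Accuracy:* Part (i) only needs $k=\lceil\log_2(n/f)\rceil$. Once $d$ is at least this number plus two, the impossibility sets in at a relative error of order $(f/n)^7$, whatever the dimension. If no radius $D$ is known, the theorem holds for every $\epsilon>0$.

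*Faulty behavior:* The faulty agents in the proof only use false inputs and omit messages. Signatures therefore do not help.

## 5. CORRECTNESS OF THEOREM 1

Let $I=[0,1]^2$. We show that any continuous image of $I$ with suitable boundary values contains a zero of some $\phi_\ell$. We then show that an algorithm would produce such an image with no zero.

### 5.1 A Topological Obstruction

**Definition 2.** *A continuous map $\phi:I\to\mathbb C$ is* essential *if every continuous map $I\to\mathbb C$ that agrees with $\phi$ on the set $\{|\phi|\ge1\}$ has a zero.*

**Lemma 3.** *If $\phi:I\to\mathbb C$ is essential and $t:I\to\mathbb R$ is continuous, then at least one of $\psi_+(\phi,t)$ and $\psi_-(\phi,t)$ is essential.*

*Proof.* Let $M=\mathbb C\setminus\{1,-1\}$ and $O=\{\zeta\in\mathbb C:|\zeta|\ge1\}\times\mathbb R$. By (2), the formula

$$E(\xi+\mathbf i\eta,\,u)\triangleq\frac{8\eta+2\mathbf i\sigma(u)}{c(\xi)}$$

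defines a continuous map $E:O\to M$.

*Step 1: $E$ is injective on fundamental groups.* The group $\pi_1(O)\cong\mathbb Z$ is generated by the boundary of the square $|\xi|,|\eta|\le1$ at height $u=0$. We traverse it counterclockwise, starting from $(\xi,\eta)=(1,-1)$.

The space $M$ deformation retracts onto the graph formed by the circle of radius $8/3$ about $0$ and its vertical diameter. Call its left, middle and right edges $e_L,e_M,e_R$, each directed from top to bottom.

On the two vertical sides of the square, $E=-8\mathbf i\eta/3$. They map to $e_M$ and $e_M^{-1}$. On the two horizontal sides, $E=\pm8/c(\xi)$ has modulus at least $8/3$. It winds once counterclockwise along the upper side, and once clockwise along the lower side. The image loop is therefore homotopic to

$$e_M\;\,e_R^{-1}e_L\;\,e_M^{-1}\;\,e_Re_L^{-1}.$$

This edge path is cyclically reduced, so it has infinite order in $\pi_1(M)$.

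*Step 2: a map from $I$ to $M$.* Write $\phi=\xi+\mathbf i\eta$, and regard $z=8\eta+2\mathbf i\sigma(t)$ and $c=c(\xi)$ as functions on $I$. Suppose that neither $z-c$ nor $z+c$ is essential. The open sets $B_\pm=\{|z\mp c|<1\}$ are disjoint. There are continuous, nowhere-zero functions $\rho_\pm$ on $I$ that equal $z\mp c$ outside $B_\pm$. Define

$$z'\triangleq\pm c+\frac{\rho_\pm}{|\rho_\pm|}\ \text{ on }B_\pm,\qquad z'\triangleq z\ \text{ elsewhere}.$$

On the boundary of $B_\pm$ in $I$ we have $|z\mp c|=1$, so the two formulas agree there. Hence $z'$ is continuous. Since $2|c|\ge2$, the function $z'$ never equals $c$ or $-c$. Thus $G\triangleq z'/c$ maps $I$ to $M$. By (2), the closed set $A=\{|\phi|\ge1\}$ avoids $B_+\cup B_-$, so $G=E(\phi,t)$ on $A$.

*Step 3: a logarithm of $\phi$.* Let $\pi:\widetilde M\to M$ be the universal cover, and let

$$\widetilde O\triangleq\{(o,y)\in O\times\widetilde M:E(o)=\pi(y)\}.$$

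This is a covering space of $O$. By Step 1, each of its components is simply connected. Hence the coordinate $\zeta$ has a continuous logarithm on $\widetilde O$.

Since $I$ is simply connected, $G$ lifts to a map $\widetilde G:I\to\widetilde M$. Then $((\phi,t),\widetilde G)$ maps $A$ continuously into $\widetilde O$, so $\phi$ has a continuous logarithm on $A$. Extend this logarithm to $I$ by Tietze's theorem, and exponentiate. The result agrees with $\phi$ on $A$ and has no zero. This contradicts the assumption that $\phi$ is essential. □

**Corollary 1.** *Let $g:I\to\mathbb R^d$ be continuous. Suppose that, for $a=1,2$, we have $g_a(s)\le-1$ when $s_a=0$, and $g_a(s)\ge1$ when $s_a=1$. Then $\phi_\ell(g(s))=0$ for some label $\ell$ and some $s\in I$.*

*Proof.* The map $\phi_\emptyset\circ g=g_1+\mathbf ig_2$ has modulus at least $1$ on the boundary of $I$. By the Poincaré–Miranda theorem, every continuous map with these boundary values has a zero. So $\phi_\emptyset\circ g$ is essential. By (3) and $k$ applications of Lemma 3, some $\phi_\ell\circ g$ is essential, and in particular has a zero. □

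### 5.2 A Square of Executions

We describe the inputs and $R$ rounds of communication by a vector with entries in $[0,1]$.

- Each agent *owns* two *input entries*, which belong to round $0$.
- For each round $r\in\{1,\dots,R\}$ and each pair of distinct agents $p,q$, there is a *link entry* from $p$ to $q$. It is owned by the receiver $q$.

An entry is *fractional* if it lies in $(0,1)$.

**Lemma 4.** *For every $R\ge0$, there is a Lipschitz map $y$ from $I$ to such vectors, with the following properties at every $s\in I$.*

*(P1) At most two entries of $y(s)$ are fractional.*

*(P2) In each round, at most two agents have an outgoing link entry smaller than $1$.*

*(P3) If an agent owns a fractional entry of round $r$, then all its outgoing link entries in later rounds are $0$.*

*(P4) If $s_a\in\{0,1\}$, then the $a$-th input entry of every agent equals $s_a$.*

*Proof.* Write $[u]=\min\{1,\max\{0,u\}\}$.

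We first show that a Lipschitz map satisfying (P2)–(P4) can be modified to satisfy (P1) too. A Lipschitz image of $I$ in $\mathbb R^3$ has measure zero. So we can choose a threshold $\theta_e\in(0,1)$ for each entry $e$, such that no three entries equal their thresholds at the same point $s$. By compactness, for small enough $\delta>0$, no three entries are within $\delta$ of their thresholds at the same point. Take $\delta$ also smaller than every $\theta_e$ and $1-\theta_e$, and replace $y_e$ by $[\frac12+(y_e-\theta_e)/(2\delta)]$. This gives (P1). Values $0$ and $1$ are unchanged, so (P2)–(P4) persist.

For $R=0$, give every agent the input entries $(s_1,s_2)$, and apply this modification.

Now let $y$ satisfy (P1)–(P4) for $R$ rounds. For each agent $p$, define

$$u_p\triangleq\min_{e\text{ owned by }p}\big[\,6\,|y_e-\tfrac12|-1\,\big].$$

Set every link entry from $p$ in round $R+1$ to $u_p$. Then replace each old entry $y_e$ by $[3y_e-1]$, which again leaves values $0$ and $1$ unchanged.

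We have $u_p<1$ only if $p$ owned a fractional entry, so (P2) holds in the new round. An old entry remains fractional only if it lay in $(\frac13,\frac23)$, and then its owner has $u_p=0$. So (P3) holds, and (P4) is unaffected. The modification above restores (P1). □

A *rounding* of $y(s)$ is obtained by setting each fractional entry to $0$ or $1$. Every rounding satisfies (P2).

Fix an algorithm. A $0/1$ vector $v$ satisfying (P2) defines an execution, in which the input entries are the input bits of the agents.

- *Synchronous case.* A message is omitted if its link entry is $0$. Let $F(v)$ be the set of agents with an outgoing entry $0$. Then $|F(v)|\le2R$.
- *Asynchronous case.* Every agent takes one step in each round, starting with round $0$. In round $r\ge1$, agent $q$ first receives the pending messages that $p$ sent it before round $r$, for each $p$ whose link entry to $q$ in round $r$ is $1$. Let $F(v)=\emptyset$.

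After round $R$, all link entries are taken to be $1$. In the asynchronous case, therefore, every message is eventually delivered. In both cases, the agents outside $F(v)$ behave correctly.

**Proposition 1.** *If agent $q$ owns no fractional entry of $y(s)$ in rounds $0,\dots,r$, then its history through round $r$ is the same for all roundings of $y(s)$.*

*Proof.* We use induction on $r$. For $r=0$, agent $q$ has the same input in all roundings. For $r\ge1$, its incoming link entries through round $r$ are the same in all roundings. Suppose that the entry from $p$ in round $r$ is $1$. By (P3), agent $p$ owns no fractional entry of an earlier round, so its history through round $r-1$ is the same in all roundings. Hence $q$ receives the same messages. □

### 5.3 Completing the Proof

We may rescale the argument of the costs, and multiply them by a common constant to keep them admissible. So assume that $D=4^{k+1}$ and $\epsilon\le32^{-k}/4$. By Lemma 2(a), the costs of Section 4 are legal inputs. Suppose that an algorithm contradicts part (i) or part (ii).

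**Choice of $R$.** For part (ii), there is an integer $R\ge0$ with $2R+\lceil n/2^k\rceil\le f$ such that all non-faulty agents always output by round $R$.

For part (i), consider an infinite $0/1$ schedule satisfying (P2). At most two agents have an outgoing link that is $0$ in all but finitely many rounds. Regard them as faulty agents that never send the undelivered messages. Since $f\ge2$, the execution is legal, and so at least $n-2$ agents eventually output. There are finitely many choices for the inputs and for each round. By König's lemma, there is an $R$ such that at least $n-2$ agents output by round $R$ in every such schedule.

In both cases,

$$|F(v)\cup\mathcal V_\ell|\le f\quad\text{for every }v\text{ and every label }\ell.\tag{6}$$

**The map $g$.** Take $y$ from Lemma 4. Let $\omega(v)$ be the output of the lowest-numbered agent outside $F(v)$ in the execution $v$. Define $g(s)$ as the expectation of $\omega(v)$ when each entry $v_e$ is independently $1$ with probability $y_e(s)$, and $0$ otherwise. Only roundings of $y(s)$ have positive probability. The map $g$ is a polynomial in the entries of $y$, so it is continuous.

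Fix $s$ and a rounding $v$ of $y(s)$. By (P1), at most two agents own fractional entries. We choose an agent $q$ that owns none, as follows.

- In part (i), choose $q$ among the at least $n-2\ge5$ agents that output by round $R$ in $v$.
- In part (ii), choose $q$ with all its outgoing entries in $y(s)$ equal to $1$. This is possible because $2R+2\le f+1<n$.

In every rounding $v'$ of $y(s)$, agent $q$ lies outside $F(v')$. By Proposition 1, it has the same output $o_q$ in all these roundings. Consensus gives $\|\omega(v')-o_q\|\le\epsilon$ for each of them, and hence $\|g(s)-o_q\|\le\epsilon$.

Now let $\ell$ be any label, and put $S=\mathcal V\setminus(F(v)\cup\mathcal V_\ell)$. In the execution $v$, the output of any agent in $S$ is within $\epsilon$ of $o_q$. By (6), the same execution is also legal with $\mathcal N=S$, so that output is within $\epsilon$ of $Y(S)$. Thus

$$Dist(g(s),Y(S))\le3\epsilon.\tag{7}$$

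By (7), (P4) and Lemma 2(b), the map $g$ satisfies the boundary conditions of Corollary 1. By (7) and Lemma 2(c),

$$|\phi_\ell(g(s))|\ \ge\ 1-3\epsilon\cdot32^k\ \ge\ \tfrac14$$

for all $s$ and $\ell$. This contradicts Corollary 1 and proves Theorem 1. □

## 6. ALGORITHMS

For a family $(h_i)_{i\in S}$ of admissible functions, define the *depth* of a point $x$ as

$$\operatorname{dep}_S(x)\triangleq\min_{y\in\mathbb R^d}\big|\{i\in S:h_i(y)\ge h_i(x)\}\big|.$$

Adding a function to the family cannot decrease the depth. Removing a function decreases it by at most one. An *$\epsilon$-chain* is a finite sequence in which consecutive points are at distance at most $\epsilon$.

**Lemma 5.** *Let $t\ge0$ be an integer.*

*(a) If $\operatorname{dep}_S(x)>t$, then $x\in Y(S')$ for every $S'\subseteq S$ with $|S\setminus S'|\le t$.*

*(b) Some point has depth at least $|S|/(d+1)$.*

*(c) For every $\epsilon>0$, any two points of depth greater than $dt$ are joined by an $\epsilon$-chain of points of depth greater than $t$.*

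Appendix B contains the proof. For each family, fix a point as in (b), and call it the *center* of the family. Set

$$K\triangleq\big\lceil d\log_2(1+2D/\epsilon)\big\rceil+1,\qquad m\triangleq2^K.$$

Suppose that at most $t$ functions in the family come from faulty agents. By (a), the chain in (c) lies in $Y(\mathcal N)$, and hence in the ball of radius $D$. In a shortest such chain, the points with even indices are pairwise more than $\epsilon$ apart. Comparing volumes, there are at most $(1+2D/\epsilon)^d$ of them. After repeating points, we may thus write the chain as $z_0,\dots,z_m$.

All agents use the same rule to select chains. They replace any reported function that is not admissible by a fixed admissible one.

### 6.1 One Fault in an Asynchronous System

We use two primitives that are available when $n>3f$.

- *Reliable broadcast* [5] delivers the message of a non-faulty sender to all non-faulty agents. If one non-faulty agent accepts a message from any sender, then all eventually accept that same message.
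- *Scalar approximate agreement* [1] returns values within the range of the non-faulty inputs, and within any prescribed distance of each other.

**Algorithm A:**

**Step 1:** Every agent reliably broadcasts its cost function. Each agent $a\in\{1,2\}$ waits until it has accepted $n-1$ functions, and then reliably broadcasts the set $S_a$ of their senders.

**Step 2:** An agent regards $S_a$ as *ready* once it has accepted $S_a$, checked that $|S_a|=n-1$, and accepted the functions of all members of $S_a$. When some $S_a$ first becomes ready, the agent enters scalar approximate agreement with input $a-1$ and precision $1/m$. Let $\tau$ be its result.

**Step 3:** If $\tau<1$, wait until $S_1$ is ready. If $\tau>0$, wait until $S_2$ is ready. Output $z_{\lfloor m\tau\rfloor}$. Here $z_0$ and $z_m$ are the centers of $S_1$ and $S_2$, and the chain is taken for the family $S_1\cup S_2$ with $t=1$. When $\tau\in\{0,1\}$, only the corresponding center is computed.

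**Theorem 2.** *If $f=1$ and $n\ge d^2+d+2$, then Algorithm A solves $\epsilon$-optimization asynchronously, for every $\epsilon>0$. All outputs lie in $Y(\mathcal N)$.*

*Proof.* One of agents $1$ and $2$ is non-faulty, so every non-faulty agent completes Step 2. An agent waits for $S_a$ in Step 3 only if some non-faulty agent had input $a-1$. In that case $S_a$ eventually becomes ready at every non-faulty agent. This proves termination.

The center of a ready set has depth at least $(n-1)/(d+1)>d$ in that set. If all non-faulty inputs in Step 2 are equal, then all non-faulty agents output the same center, which lies in $Y(\mathcal N)$ by Lemma 5(a).

Otherwise both sets become ready, and both centers have depth greater than $d$ in $S_1\cup S_2$. So the chain exists and lies in $Y(\mathcal N)$. The indices $\lfloor m\tau\rfloor$ differ by at most one, which gives consensus. □

### 6.2 Synchronous Systems

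Let $R=\lfloor f/2\rfloor+2$. Agents send every message to all agents, including themselves. Missing or malformed data is read as $\bot$, and every entry of $\bot$ is $\bot$. As in [20], $\mathsf{Trim}$ discards the $f$ smallest and the $f$ largest of $n$ numbers, and returns the midpoint of the remaining range.

**Algorithm B for agent $q$:**

**Step 1 (rounds $r=1,\dots,R$):** In round $1$, send $h_q$. In round $r\ge2$, send the list $M_q^{r-1}$. Then blacklist every $p$ for which no value occurs at least $n-f$ times as entry $p$ of the $n$ lists just received. In every round, let $M_q^r$ be the list of the $n$ messages received, with $\bot$ in place of those from agents blacklisted so far.

**Step 2:** Set $W^R=M_q^R$. For $r=R-1,\dots,1$, let entry $p$ of $W^r$ be the value that occurs more than $(n+f)/2$ times as entry $p$ of the $n$ lists in $W^{r+1}$. Use $\bot$ if there is no such value. The list $W^1$ of cost functions is the *candidate* of $q$. Give it weight $1$, and give all other lists weight $0$.

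**Step 3 ($K$ rounds):** Send the current weights. For each list, apply $\mathsf{Trim}$ to the $n$ weights received for it, with default $0$. If only one list has a positive result, give it weight $1$. If two do, give one of them its result, and give the other the remaining weight. All other lists get weight $0$.

**Step 4:** If one list has weight $1$, output its center. Otherwise two lists $W,W'$, taken in a fixed order, have weights $1-\tau$ and $\tau$. Let $S$ be the set of positions at which they agree, and let $t=f-(n-|S|)$. Output $z_{\lfloor m\tau\rfloor}$ on the chain for $S$ and $t$ that leads from the center of $W$ to the center of $W'$.

**Lemma 6.** *If $n>5f$, then the non-faulty agents have at most two distinct candidates. Each candidate has $h_p$ in position $p$, for every $p\in\mathcal N$.*

*Proof.* By induction on the round, no non-faulty agent blacklists a non-faulty agent. Call $p$ *settled in round $r$* if more than $(n+f)/2$ non-faulty agents $q$ have the same value as entry $p$ of $M_q^r$. A non-faulty agent is always settled, and the common value is its message.

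By downward induction on $r$, entry $p$ of $W^r$ is the round-$r$ message of $p$, for all $p\in\mathcal N$. This proves the second assertion. It also shows that $W^{r+1}$ contains $M_q^r$ for every $q\in\mathcal N$. So if $p$ is settled in round $r<R$, then all non-faulty agents compute the same entry $p$ of $W^r$.

If $p$ is unsettled, this entry is either $\bot$ or a value held by more than $(n+f)/2-|\mathcal F|\ge|\mathcal N|/2$ non-faulty agents. At most one value has the latter property, so the entry takes at most two values.

Suppose that $p$ is unsettled in round $r$. In round $r+1$, any value is received as entry $p$ at most $(n+f)/2+f<n-f$ times. All non-faulty agents then blacklist $p$, and $p$ is settled in all later rounds. Thus each faulty agent is unsettled in at most one round.

Since $2(R-1)>f$, some round $r<R$ has at most one unsettled agent. The non-faulty agents compute at most two different lists $W^r$, and $W^r$ determines $W^1$. □

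**Theorem 3.** *If $n>d(d+1)f$, then Algorithm B solves $\epsilon$-optimization in $\lfloor f/2\rfloor+K+2$ synchronous rounds, for every $\epsilon>0$. All outputs lie in $Y(\mathcal N)$.*

*Proof.* Since $d\ge2$, Lemma 6 applies. The result of $\mathsf{Trim}$ lies within the range of the non-faulty values, so only candidates ever receive positive weight. In each round, more than $f$ non-faulty agents give positive weight to the same candidate, so at least one result is positive. Hence Step 3 is well defined.

If there is only one candidate, all non-faulty agents output its center. This center has depth greater than $f$, so it lies in $Y(\mathcal N)$.

Suppose that there are two candidates $W,W'$. Consider the non-faulty weights $\tau$ of $W'$ at the start of a round. Let $\tau_{\min}$, $\mu$ and $\tau_{\max}$ be the smallest, the $(f+1)$-th smallest, and the largest of them.

Each new value of $\tau$ is either the result for $W'$, or one minus the result for $W$. In both cases it equals $\mathsf{Trim}$ of $n$ numbers that include all the non-faulty values of $\tau$. The range that survives trimming lies in $[\tau_{\min},\tau_{\max}]$, and it contains $\mu$ because $|\mathcal N|>2f$. Its midpoint therefore lies between $(\tau_{\min}+\mu)/2$ and $(\mu+\tau_{\max})/2$. So the spread is halved in every round, and it ends at most $1/m$.

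The set $S$ in Step 4 contains $\mathcal N$. Hence $0\le t\le f$, and $S$ contains at most $t$ faulty agents. The depth of either center in $S$ is at least

$$\frac n{d+1}-(f-t)\ >\ df-(f-t)\ \ge\ dt.$$

So the chain exists and lies in $Y(\mathcal N)$. The non-faulty outputs are equal or consecutive points on it. □

Combining Theorems 2 and 3 with Theorem 1 for $k=d-2$ gives the following.

**Corollary 2.** *Let $d\ge3$ and $\epsilon\le2^{-7d}D$, and consider deterministic algorithms for $\epsilon$-optimization.*

*(i) If $d^2+d+2\le n\le2^{d-1}$, then the largest number of faults that can be tolerated asynchronously is exactly one. This range of $n$ is non-empty for every $d\ge7$.*

*(ii) If $0<\delta<1$ and $d(d+1)f<n\le\delta\,2^{d-2}f$, then the optimal number of synchronous rounds lies between $(1-\delta)f/2-1$ and $f/2+K+2$.*

## 7. DISCUSSION AND FUTURE WORK

Theorem 1 does not arise from a lack of valid outputs. With $f+1$ synchronous rounds, the agents can agree on one list of reported functions [18]. Its center lies in $Y(\mathcal N)$ whenever $n>(d+1)f$. With randomization, asynchronous agents can agree on a common set of at least $n-f$ reported functions [4], and then $n>(d+2)f$ suffices. Both statements follow at once from Greenberg's theorem. Together with Theorem 1, the second gives an exponential gap between deterministic and randomized asynchronous resilience.

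Our asynchronous lower bound uses termination. It does not exclude estimates that converge without the agents ever knowing when to stop. For a synchronous iterative method, Theorem 1(ii) bounds the worst-case convergence time. At any fixed ratio $n/f<2^{d-2}$, reaching the error $2^{-7d}D$ takes $\Omega(f)$ rounds, whatever filter or step sizes the method uses.

### Open Problems

**Upper bounds for two or more faults.** We have not shown that exponentially many agents suffice asynchronously. Already for $d=3$ and $f=2$, we do not know whether any number of agents works for all $\epsilon>0$.

**Well-conditioned costs.** The proof of Lemma 1 gives successive coordinates very different curvatures. It remains to determine how the required number of agents depends on a bound on the condition number.

**Weights and efficiency.** Our algorithms place the outputs in $Y(\mathcal N)$, but they do not provide the lower bounds on the weights that [20] obtains for scalar arguments. They also exchange entire functions. We do not know the best weights, or the least communication, compatible with Theorems 2 and 3.

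## APPENDIX

## A. PROOF OF LEMMA 1

**Convex functions on a box.** Let $B$ bound the absolute value of every coordinate of every $T^i$, and let $Q=[-B-2,B+2]^d$. For $0<\lambda<1$, define

$$g_i(x)\triangleq\sum_{j=1}^d\lambda^j\left(\tfrac12x_j^2-x_jT_j^i(x)\right).$$

The $j$-th summand depends only on $x_1,\dots,x_j$, and $T_j^i$ does not depend on $x_j$. Hence, uniformly on $Q$,

$$\lambda^{-a}\partial_ag_i(x)=x_a-T_a^i(x)+O(\lambda),\tag{8}$$

$$\partial_a^2g_i=\lambda^a(1+O(\lambda)),\qquad\partial_a\partial_bg_i=O\big(\lambda^{\max\{a,b\}}\big)\quad(a\ne b).$$

Multiplying the Hessian on both sides by $\operatorname{diag}(\lambda^{-a/2})$ gives the identity matrix plus $O(\sqrt\lambda)$. Fix $\lambda$ so small that every $g_i$ is $\mu$-strongly convex on $Q$ for some $\mu>0$, and that the vector of error terms in (8) has norm at most $\frac12$.

Let $x^*$ minimize $\sum_i\alpha_ig_i$ over $Q$. By (8), the $a$-th partial derivative of this function is positive where $x_a>B+1$, and negative where $x_a<-B-1$. So $x^*\in[-B-1,B+1]^d$, and the gradient vanishes at $x^*$. By (8) again,

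$$\Big\|x^*-\sum_i\alpha_iT^i(x^*)\Big\|\le\tfrac12.$$

The maps $T^i$ are Lipschitz on $Q$. So there is a radius $\rho\in(0,1]$, independent of $\boldsymbol\alpha$, such that (5) holds whenever $\|x-x^*\|\le\rho$.

**Admissible extensions.** Let $G$ be a Lipschitz constant for all the $g_i$ on $Q$. The function

$$x\mapsto\min_{u\in Q}\{g_i(u)+G\|x-u\|\}$$

is convex and $G$-Lipschitz on $\mathbb R^d$, and it equals $g_i$ on $Q$. Let $h_i$ be its convolution with a smooth probability density, supported so near the origin that all values change by less than $\mu\rho^2/4$. Then $h_i$ is smooth and convex, with bounded gradient and bounded Hessian.

On the sphere of radius $\rho$ about $x^*$, the function $\sum_i\alpha_ig_i$ exceeds its value at $x^*$ by at least $\mu\rho^2/2$. Therefore $\sum_i\alpha_ih_i$ is strictly larger on this sphere than at $x^*$. By convexity, its minimizers form a non-empty compact set inside the sphere, and so they satisfy (5).

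Finally, multiply all the $h_i$ by one small positive constant to meet the bound $L$. This does not change any minimizer. □

## B. PROOF OF LEMMA 5

**Proof of (a).** No point $y$ satisfies $h_i(y)<h_i(x)$ for all $i\in S'$. So the origin lies outside the open convex set

$$\{u\in\mathbb R^{S'}:\ \text{for some }y,\ u_i>h_i(y)-h_i(x)\text{ for all }i\in S'\}.$$

This set is closed under increasing coordinates, so a separating hyperplane has a non-negative normal vector. Normalizing it gives a probability vector $\boldsymbol\alpha$ with $\sum_i\alpha_i(h_i(y)-h_i(x))\ge0$ for all $y$. Thus $x\in Y(S')$.

**Auxiliary proposition.** If $z$ has depth at most $t$, it has a *witness*: a point $y$ with $h_i(y)<h_i(z)$ for all but at most $t$ indices.

**Proposition 2.** *Let $Z$ be a compact polyhedron of dimension $j$, and choose a witness for each of its points, all of which are assumed to have depth at most $t$. There is a continuous map $y(\cdot)$ from $Z$ to the convex hull of the chosen witnesses such that, at every $z\in Z$, we have $h_i(y(z))<h_i(z)$ for all but at most $(j+1)t$ indices.*

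*Proof.* A witness for a point is also a witness throughout a neighborhood of that point. Triangulate $Z$ so finely that the closed star of each vertex lies in one of these neighborhoods. Map each vertex to the corresponding witness, and extend affinely over each simplex.

For $z\in Z$, the point $y(z)$ is then a convex combination of at most $j+1$ witnesses for $z$. All but at most $(j+1)t$ functions are smaller at each of these witnesses than at $z$. By convexity, they are also smaller at $y(z)$. □

**Proof of (b).** Let $t$ be the maximum depth. Choose a cube $Q$ about the origin on whose boundary $h_i>h_i(0)$ for all $i$.

Every point of $Q$ has a witness in $Q$. For a boundary point, take the origin. For an interior point, move any witness towards that point until it enters $Q$; convexity preserves the strict inequalities.

Proposition 2 gives a continuous map $Q\to Q$, which has a fixed point by Brouwer's theorem. No strict inequality can hold at a fixed point. Hence $|S|\le(d+1)t$.

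**Proof of (c).** Let $x$ and $x'$ have depth greater than $dt$. Let $\Sigma$ be the set of points of depth greater than $t$. It is bounded, because each $z\in\Sigma$ satisfies $h_i(z)\le h_i(0)$ for some $i$.

Let $A$ be the set of points reachable from $x$ by $\epsilon$-chains in $\Sigma$, and suppose that $x'\notin A$. Tile $\mathbb R^d$ by a grid of closed cubes of diameter at most $\epsilon$, and let $P$ be the union of the cubes that meet $A$. Then $A$ lies in the interior of $P$, and $P$ contains no point of $\Sigma\setminus A$. So $x$ is interior to $P$, the point $x'$ is outside $P$, and the $(d-1)$-dimensional polyhedron $\partial P$ avoids $\Sigma$.

Apply Proposition 2 to $\partial P$. Let $p\in\{x,x'\}$. We claim that no $z\in\partial P$ lies on the segment from $y(z)$ to $p$. Otherwise, for all but at most $dt$ indices,

$$h_i(y(z))<h_i(z)\le\max\{h_i(y(z)),\,h_i(p)\}.$$

For these indices $h_i(y(z))<h_i(p)$, which contradicts $\operatorname{dep}_S(p)>dt$.

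By the claim, linear interpolation joins each of $z\mapsto z-x$ and $z\mapsto z-x'$ to the map $z\mapsto z-y(z)$, without a zero on $\partial P$. The first two maps therefore have the same Brouwer degree at $0$ on the interior of $P$. But the first has degree $1$ and the second has degree $0$. This contradiction shows that $x'\in A$. □
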